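# A Short Proof of the Regret Bound for Distributed Learning from Global Feedback

Claude

*Autonomous unpublished manuscript*

Abstract—**Xu, Tekin, Zhang and van der Schaar showed that agents who cannot communicate, and who see only noisy copies of a global reward, can learn their best joint action with logarithmic regret. We give one short proof of the bounds for all three of their algorithms, with the original constants. The proof invokes no concentration inequality and never compares an estimate with its mean. It exponentiates the lead of a wrong arm over the right arm in an agent's records. Each exploration phase multiplies the expectation of this quantity by at most $1-\delta^2$, where $\delta$ is the reward gap divided by the range of the observations. The same argument halves the exploration required and makes the additive constant finite in a boundary case where the original one diverges. We also show that the original threshold needs a correction if the noise is large and its bound is read as a magnitude rather than a range.**

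Index Terms—**Multi-agent learning, multi-armed bandits, global feedback, reward informativeness, regret analysis.**

## I. Introduction

This paper concerns a team of agents who repeatedly choose actions and earn one reward that depends on all their choices. Each agent observes this reward with its own error, sees nobody else's action and sends no messages. Xu, Tekin, Zhang and van der Schaar [1] proposed three algorithms for this problem: DisCo, DisCo-FI and DisCo-PI. Their main result is that the regret is logarithmic in time, with a coefficient determined by how informative the reward is about groups of agents. Its general form is [1, Theorem 4], and [1, Theorems 2 and 3] are its two extreme cases.

The usual way to prove such a bound is to show that every reward estimate is close to its mean. This is awkward when there are several groups. While one group explores, the others play the arms they currently favor, and these depend on earlier noise. An estimate is therefore an average of dependent samples whose conditional means are themselves random.

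We avoid asking what the estimates are close to. An agent can favor a wrong arm only if its total reward from that arm is at least its total from the right arm. In each phase these two arms are tried against the same choices of the other groups. A three-line inequality then shows that an exponential of the difference between the totals contracts in expectation, whatever those choices are. Markov's inequality and a count of the exploration slots finish the proof.

Section II discusses earlier proofs, and Section III gives the model. Section IV describes the algorithm and contains the whole proof. Section V, on which that proof does not depend, examines the boundedness assumption. Section VI concludes.

## II. Related Works

Deterministic schedules of exploration and exploitation were analyzed by Vakili, Liu and Zhao [2]. They count the exploration slots, define an event on which all sample means are accurate, and bound its failure probability by the Chernoff–Hoeffding inequality. Such schedules are used for teams without communication in [3], and more recently for heavy-tailed [4] and Bernoulli [5] rewards. These works explore every joint arm, so that the samples of each arm are i.i.d. This corresponds to the case of a single group. We keep their division of the regret into exploration and exploitation.

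For several groups, the main text of [1] represents the expected estimates as weighted averages over the other agents' arms, and requires the weights to agree across an agent's own arms. Its detailed proofs are in a separate online appendix, which we have not consulted. We use neither this representation nor any lemma of [1].

Comparing two arms directly is also an established idea. It appears in the textbook analysis of explore-then-commit [6, Ch. 6]. Zimmert and Seldin [7] use it to cancel changing means in factored bandits, whose uniform identifiability assumption is the informativeness condition of [1]. They analyze a different, centrally synchronized algorithm that does not need to know the gaps. The shortest route we know from these works to the general theorem is to take paired differences, subtract their conditional means, and apply the Azuma–Hoeffding inequality [8], [9]. Our proof removes the centering and that inequality, together with the sub-Gaussian estimate on which it rests.

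The ingredients that remain are classical. The method is that of exponential moments, with successive conditioning as in [9]. Lemma 1 is the two-variable case of the convexity and arithmetic–geometric mean steps that open the proof of [8, Theorem 1]. Our contribution is the observation that these steps, applied to uncentered observations, already give the full regret theorem. Table I lists what each analysis uses.

| | [2], [5] | [6, Ch. 6] | [7] | This paper |
|---|---|---|---|---|
| Allows an arm's mean to depend on the past | No | No | Yes | Yes |
| Centers the samples | Yes | Yes | Yes | No |
| Uses confidence events | Yes | No | Yes | No |
| Tail bound | Chernoff–Hoeffding | Sub-Gaussian | Sub-Gaussian, for martingales | Markov |

TABLE I. Ingredients of the regret analyses.

## III. System Model

We use the model of [1]. There are $N$ agents, and agent $n$ has $K_n$ arms. In slot $t$ the agents' choices form a joint arm $\boldsymbol a(t)$. A joint arm $\boldsymbol a$ yields a random reward $r_t(\boldsymbol a)$ with unknown mean $\mu(\boldsymbol a)$. Agent $n$ observes only
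$$r_t^n=r_t(\boldsymbol a(t))+\epsilon_t^n ,$$
where the error $\epsilon_t^n$ has mean zero. The vector of rewards and errors is i.i.d. across slots. Within a slot its entries may be dependent.

There are at least two joint arms, and the best one, $\boldsymbol a^*$, is unique. The regret and the largest expected loss in a slot are
$$R(T)=\mathbb E\sum_{t=1}^T\big(\mu(\boldsymbol a^*)-\mu(\boldsymbol a(t))\big),\qquad \Delta^{max}=\max_{\boldsymbol a}\big(\mu(\boldsymbol a^*)-\mu(\boldsymbol a)\big).$$

The rewards lie in an interval of length $D'$, and each agent's observations lie in an interval of length $W$. The results of [1] are stated in terms of $D=D'+D''$, where $D''$ bounds the noise. If $D''$ is the length of the noise's range, then $W=D$. The wording of [1] bounds the magnitude of the noise, which taken literally gives $W=D'+2D''$. We keep $W$ as a parameter so as to treat both readings.

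## IV. Logarithmic Regret for Informative Rewards

### A. Reward Informativeness

Partition the agents into groups $g_1,\dots,g_M$. Group $g_m$ has $N_m$ agents and $S_m=\prod_{n\in g_m}K_n$ group-joint arms. Write $\boldsymbol a=(\boldsymbol a_m,\boldsymbol a_{-m})$ for the parts of a joint arm inside and outside $g_m$.

*Definition 1:* The reward is *partially informative* for the partition if
$$\Delta:=\min_m\ \min_{\boldsymbol a_m\ne\boldsymbol a_m^*}\ \min_{\boldsymbol a_{-m}}\big(\mu(\boldsymbol a_m^*,\boldsymbol a_{-m})-\mu(\boldsymbol a_m,\boldsymbol a_{-m})\big)>0. \tag{1}$$

This is equivalent to [1, Definition 5], since a group-joint arm that is uniquely best against every $\boldsymbol a_{-m}$ must be part of $\boldsymbol a^*$. With a single group, (1) always holds. With singleton groups, it is called full informativeness.

### B. Description of the Algorithm

We recall DisCo-PI. The algorithms DisCo and DisCo-FI are its cases $M=1$ and $M=N$.

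*Estimates:* Each agent in $g_m$ keeps a total, initially zero, for each of the $S_m$ group-joint arms. Its *favorite* is the one with the largest total, with ties broken by a fixed rule. The sample means used in [1] give the same decisions, because an agent's totals have equally many terms whenever its favorite is consulted.

*Exploration:* An exploration phase has $L=\sum_m S_m$ slots, divided into $M$ subphases. In subphase $m$, group $g_m$ plays each of its group-joint arms once, in an agreed order. Its members add each observation to the corresponding total. Every other agent plays its own component of its favorite and updates nothing. Hence *the arms outside $g_m$ stay fixed throughout the subphase*.

*Exploitation:* Every agent plays its own component of its favorite and updates nothing.

*Schedule:* Let $\gamma(t)$ be the number of exploration phases completed before slot $t$, and let $\zeta$ be a deterministic control function. If no phase is in progress, a new one starts when $\gamma(t)\le\zeta(t)$. Otherwise $t$ is an exploitation slot. In particular, $\gamma(t)$ is not random. We assume that, for some $A>0$,
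$$A\ln t\le\zeta(t)\le A\ln T\qquad(1\le t\le T). \tag{2}$$
This includes both choices that appear in [1], namely $A\ln t$ and $A\ln T$.

### C. Analysis of the Regret

*Lemma 1:* Let $0<\delta<1$ and $q=\frac{1+\delta}{1-\delta}$. If $y,y^*\in[0,1]$ are independent and $\mathbb Ey^*-\mathbb Ey\ge\delta$, then $\mathbb E\,q^{y-y^*}\le1-\delta^2$.

*Proof:* By convexity, $q^x\le1+(q-1)x$ on $[0,1]$. Hence
$$\mathbb E\,q^{y}+\mathbb E\,q^{1-y^*}\le2+(q-1)(1-\delta)=2(1+\delta).$$
The product of the two expectations is therefore at most $(1+\delta)^2=q(1-\delta^2)$. By independence, this product is $q\,\mathbb E\,q^{y-y^*}$. ■

*Theorem 1:* Assume (1) and (2). Let $0<\delta<1$ satisfy $\delta\le\Delta/W$, and put $\alpha=-A\ln(1-\delta^2)$ and $C=\sum_mN_m(S_m-1)$. Then
$$R(T)\le L\Delta^{max}(A\ln T+1)+C\Delta^{max}\sum_{t=1}^Tt^{-\alpha}. \tag{3}$$

*Proof:* Fix an agent $n\in g_m$ and a group-joint arm $\boldsymbol a_m\neq\boldsymbol a_m^*$. There are $C$ such pairs. Shift the agent's observations and divide them by $W$ so that they lie in $[0,1]$. This changes no decision. Let $y_j$ and $y_j^*$ be its observations for $\boldsymbol a_m$ and $\boldsymbol a_m^*$ in subphase $m$ of phase $j$. With $q$ as in Lemma 1, put
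$$Z_k=q^{\sum_{j=1}^k(y_j-y_j^*)},\qquad Z_0=1.$$

Condition on the history of all agents before subphase $m$ of phase $k$. This fixes $Z_{k-1}$ and the arms $\boldsymbol a_{-m}$ held by the other groups during the subphase. The observations $y_k$ and $y_k^*$ then come from two different slots, with joint arms $(\boldsymbol a_m,\boldsymbol a_{-m})$ and $(\boldsymbol a_m^*,\boldsymbol a_{-m})$. They are thus conditionally independent, and by (1) the conditional mean of $y_k^*-y_k$ is at least $\delta$. Lemma 1 gives $\mathbb EZ_k\le(1-\delta^2)\,\mathbb EZ_{k-1}$, so
$$\mathbb EZ_k\le(1-\delta^2)^k.$$

In an exploitation slot $t\le T$ we have $k=\gamma(t)>A\ln t$. Agent $n$ can favor $\boldsymbol a_m$ only if $Z_k\ge1$, which has probability at most $\mathbb EZ_k\le t^{-\alpha}$. If this happens for none of the $C$ pairs, the agents play $\boldsymbol a^*$. The slot therefore contributes at most $C\Delta^{max}t^{-\alpha}$ to the regret.

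Finally, phase $j$ starts by slot $T$ only if $j-1\le A\ln T$. So there are at most $L(A\ln T+1)$ exploration slots, and each contributes at most $\Delta^{max}$. ■

One choice of $\delta$ now gives the bounds exactly as they are stated in [1].

*Corollary 1 ([1, Theorems 2–4]):* Assume (1) and (2), and let $W=D$ or, more generally, $W\le\sqrt2D$. If $A\ge2(D/\Delta)^2$, then
$$R(T)<AL\Delta^{max}\ln T+L\Delta^{max}+2\Delta^{max}\sum_{m=1}^MN_mS_m\sum_{t=1}^\infty t^{-\frac A2\left(\frac\Delta D\right)^2}. \tag{4}$$

*Proof:* Take $\delta=\Delta/(\sqrt2D)$ in Theorem 1. Then $\delta\le\Delta/W$, and $\delta<1$ because $\Delta\le D'\le D$. Moreover $\alpha>A\delta^2=\frac A2(\Delta/D)^2$ and $C<2\sum_mN_mS_m$. ■

Table II matches (4) with the three statements in [1].

| Algorithm | Partition | $\Delta$ | $L$ | $\sum_mN_mS_m$ | Result in [1] |
|---|---|---|---|---|---|
| DisCo | One group | $\Delta^{min}$ | $L_1=\prod_nK_n$ | $NL_1$ | Theorem 2 |
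| DisCo-FI | Singletons | $\Delta^{min}_{FI}$ | $L_2=\sum_nK_n$ | $L_2$ | Theorem 3 |
| DisCo-PI | General | $\Delta^{min}_{PI}$ | $L_3=\sum_mS_m$ | $\sum_mN_mS_m$ | Theorem 4 |

TABLE II. The three cases of Corollary 1.

Theorem 1 improves on (4) in two ways. First, Theorems 3 and 4 of [1] allow $A=2(D/\Delta)^2$, where the series in (4) diverges. Since $\alpha>1$ there, the sum in (3) stays bounded. Second, $A\ge(W/\Delta)^2$ already gives $\alpha>1$: take $\delta=\Delta/W$, or $\delta$ near $1$ if $\Delta=W$. For $W=D$, this is half the exploration constant required in [1].

## V. Extensions

### A. Arm-Dependent Ranges

One may also understand the range assumption as giving each joint arm its own interval. Only Lemma 1 then needs replacing.

*Proposition 1:* Assume (1) and (2). Suppose that, for each agent and each joint arm, the observation lies in an interval of length $W$ that may depend on both. Then (3) holds with $\alpha=A(\Delta/W)^2$. In particular, (4) holds if $W\le\sqrt2D$.

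*Proof:* We use Hoeffding's lemma [8]: if $X$ lies in an interval of length $W$, then $\ln\mathbb Ee^{\lambda(X-\mathbb EX)}\le\lambda^2W^2/8$ for all real $\lambda$. Indeed, the left side and its derivative vanish at $\lambda=0$. Its second derivative is the variance of a distribution on the same interval, hence at most $W^2/4$.

Leave the observations unscaled, and take $q=e^\lambda$ with $\lambda=2\Delta/W^2$. Under the conditioning in the proof of Theorem 1, the expectation of $q^{y_k-y_k^*}$ is at most
$$e^{-\lambda\Delta+\lambda^2W^2/4}=e^{-(\Delta/W)^2}.$$
The rest of that proof applies with this factor in place of $1-\delta^2$. ■

### B. Sharpness and the Noise Bound

The threshold $(W/\Delta)^2$ cannot be lowered by a constant factor. This will also show that the condition $W\le\sqrt2D$ in Corollary 1 is necessary.

*Proposition 2:* Fix $D'>0$, $D''\ge0$ and $0<c<1$, and let $W=D'+2D''$. For every sufficiently small $\Delta>0$, there is an instance with one agent, two arms, gap $\Delta$, rewards in an interval of length $D'$ and $|\epsilon_t^1|\le D''$, with the following property. If (2) holds with $A=c(W/\Delta)^2$, then $R(T)\ge T^\eta$ for some $\eta>0$ and all large $T$.

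*Proof:* Take $\Delta\le D'$ with $x:=\Delta/(W-\Delta)<1$. Let $\sigma_t$ be independent fair signs. Give the two arms the rewards $\frac12(D'-\Delta)\sigma_t$ and $\Delta+\frac12(D'-\Delta)\sigma_t$, and let $\epsilon_t^1=D''\sigma_t$. Each observation equals its mean plus $\frac12(W-\Delta)\sigma_t$.

After $k\ge1$ phases, the worse arm is strictly ahead exactly when a sum of $2k$ independent fair signs exceeds $2kx$. By Stirling's formula, this has probability at least
$$4^{-k}\binom{2k}{\lfloor k(1+x)\rfloor+1}=e^{-kI(x)-O(\ln(k+1))},$$
where $I(x)=(1+x)\ln(1+x)+(1-x)\ln(1-x)$. All but $O(\ln T)$ of the first $T$ slots are exploitation slots, and each of these has $1\le k\le A\ln T+1$. Therefore
$$R(T)\ge T^{\,1-AI(x)-o(1)}. \tag{5}$$
Since $I(x)=x^2+O(x^4)$, we have $AI(x)\to c<1$ as $\Delta\to0$. ■

Suppose now that $D''$ bounds the magnitude of the noise. The condition $W\le\sqrt2D$ becomes $D''\le D'/\sqrt2$. If it fails, choose $c$ strictly between $2D^2/W^2$ and $1$. Then $A>2(D/\Delta)^2$, yet the regret grows polynomially. With one agent the three algorithms coincide, so all three bounds fail. Thus, in the model of Section III, Corollary 1 covers exactly the pairs $(D',D'')$ for which the literal statement is true. For the other pairs, Theorem 1 gives logarithmic regret once $A\ge(W/\Delta)^2$, which is at most twice the original threshold.

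The failure can occur even when the noise is independent of the reward. In the construction above, take $D'=\Delta=1$ and $D''=5$, so that the rewards are deterministic and $x=0.1$. The choice $A=80$ exceeds $2(D/\Delta)^2=72$. But $AI(x)<0.81$, so (5) gives $R(T)\ge T^{0.19}$ for large $T$.

## VI. Conclusions

We derived the regret bounds for DisCo, DisCo-FI and DisCo-PI from one inequality about a pair of bounded random variables. The proof needs only that competing arms are tried against the same choices of the other groups, on a schedule fixed in advance. It does not need to describe those choices or to locate the reward estimates. It recovers the original constants, and its exploration threshold is asymptotically sharp as the gap tends to zero.
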